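**Research Article**

Claude

*Autonomous unpublished manuscript*

# Worst-Case Limits of Self-Adaptive Step Sizes in Cyclic and Relaxed Projection Methods for the Multiple-Set Split Feasibility Problem

Given $s\ge 3$ closed convex sets with a common point, a projection method moves the current point by a combination of its displacements toward some of the sets. Much work on the multiple-set split feasibility problem (MSSFP) concerns self-adaptive choices of the coefficients. In this paper, we first prove that if each step uses at most $s-2$ sets, then no choice of nonnegative coefficients improves the worst-case order of convergence. For fixed $s$ and every large error-bound constant $\kappa$, we construct $s$ polyhedral cones in $R^s$ on which every such method needs $\Omega(\kappa\log(1/\varepsilon))$ steps to reach accuracy $\varepsilon$. Plain projections attain this order. The coefficients may be unbounded and may be chosen with full knowledge of the sets, and $s-2$ cannot be replaced by $s-1$. The bound applies to the cyclic CQ method with at least two sets in the domain, to half-space relaxed CQ methods with nonsmooth constraint functions, and to momentum-free minibatch gradient methods whose batches omit at least one summand. We then show that affine sets behave differently. For them, a predetermined list of positive step sizes, applied to one set at a time, needs only $O(s\kappa^{12s/(12s+1)}\log(1/\varepsilon))$ steps.

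## 1. Introduction

Let $C_1,\dots,C_t\subseteq R^n$ and $Q_1,\dots,Q_r\subseteq R^m$ be nonempty closed convex sets, and let $A$ be an $m\times n$ matrix. The MSSFP of Censor et al. [1] is the following problem:

$$\text{Find } x\in\bigcap_{i=1}^t C_i\ \text{ with }\ Ax\in\bigcap_{j=1}^r Q_j. \tag{1.1}$$

The case $t=r=1$ goes back to Censor and Elfving [2], and its standard solver is Byrne's CQ algorithm [3]. For general $t$, one can visit the sets $C_i$ in turn, as in Xu [4]:

$$x^{k+1}=P_{C_{[k+1]}}\bigl(x^k-\tau_k\nabla q(x^k)\bigr),\qquad q(x)=\frac12\sum_{j=1}^r\beta_j\,\|Ax-P_{Q_j}(Ax)\|^2. \tag{1.2}$$

Here $\beta_j>0$, and $[k]\in\{1,\dots,t\}$ is the residue of $k$ modulo $t$.

A safe fixed step size requires a bound on $\|A\|$. Qu and Xiu [5], Zhao and Yang [6], and López et al. [7] therefore developed self-adaptive rules, and Chen et al. [8] equipped (1.2) with an Armijo-like search. Following [5, 9], they also treated sets of the form $C_i=\{c_i\le 0\}$ and $Q_j=\{q_j\le0\}$, with $c_i$ and $q_j$ convex. Linearizing these functions at $x^k$ and $Ax^k$ gives half-spaces $C_i^k$ and $Q_j^k$. If $\widetilde q_k$ denotes the function $q$ built from the $Q_j^k$, their relaxed method is

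$$\bar x^k=P_{C^k_{[k+1]}}\bigl(x^k-\rho_k\nabla \widetilde q_k(x^k)\bigr),\qquad x^{k+1}=P_{C^k_{[k+1]}}\bigl(x^k-\rho_k\nabla \widetilde q_k(\bar x^k)\bigr). \tag{1.3}$$

Two reasons are given in [8] for self-adaptive steps. They avoid the computation of $\|A\|$, and they are expected to be faster than fixed steps. The second reason raises a question: how much speed can the best possible step-size rule gain?

For some methods the gain is polynomial. Altschuler and Parrilo [10] showed that the "silver" step sizes improve the rate of gradient descent from $k^{-1}$ to about $k^{-1.27}$; see also [11]. Bok and Altschuler [12] extended this to gradient projection, and hence to (1.2) with $t=1$. The silver rate is sharp for predetermined steps [13], while adaptive steps can do better [14]. For two subspaces or two blocks of linear equations, tuned relaxation also gives a polynomial gain. This goes back to Young [15]; see [16, 17] for recent forms.

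The negative results known to us do not settle the question for cyclic methods. The bound of [13] concerns predetermined steps and full gradients. The bounds of Kidambi et al. [18] for stochastic methods concern constant parameters. The oracle bounds of Woodworth and Srebro [19] for finite sums cover all algorithms, and so they allow the square-root speed-up that momentum provides.

In this paper, we consider convex sets $D_1,\dots,D_s$ and all iterations

$$x^{k+1}=x^k+\sum_{i\in B_k}\lambda_{i,k}\bigl(P_{D_i}(x^k)-x^k\bigr),\qquad |B_k|\le b,\quad \lambda_{i,k}\ge0. \tag{1.4}$$

These are the block-iterative methods of [20, 21], with all upper bounds on the parameters removed. Let $\kappa$ be the constant in the error bound of Definition 2.1 below. We obtain the following results.

1. If $b\le s-2$, there is one instance on which every sequence (1.4) needs a number of steps proportional to $\kappa\log(1/\varepsilon)$, with an explicit factor depending on $s$ and $b$ (Theorem 3.4). For $b=1$, no rule gains more than an absolute constant factor over unrelaxed projection onto the farthest set.
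2. For $b=s-1$, the silver steps give $O(\kappa^{0.787}\log(1/\varepsilon))$ steps. Thus step sizes can improve the worst-case order in $\kappa$ exactly when $b\ge s-1$ (Proposition 3.5).
3. No nonnegative step sizes accelerate (1.2) in the worst case when $t\ge2$. The same holds for (1.3) with nonsmooth $c_i$, even when $t=r=1$ (Corollary 3.6). It also holds for minibatch gradient methods without momentum, if every batch omits a summand (Corollary 3.7).
4. For affine sets, long positive steps give a polynomial gain already for $b=1$ (Theorem 3.11). So the lower bound cannot be obtained from linear examples.

Our hard instance does not depend on the method. Every line search, extrapolation rule, and greedy or random control is therefore covered at once. The instance is modeled on the facets of a simplex, the standard example for the sharpness of Helly's theorem. For affine sets, we borrow from [10, 11] the idea of placing long steps recursively between copies of a shorter schedule. The matrices involved here do not commute, so the analysis is different.

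## 2. Preliminaries

We collect the notation and the facts needed below. We write $d(x,\Omega)$ for the distance from $x$ to a closed convex set $\Omega$, and $P_\Omega$ for the orthogonal projection onto $\Omega$.

**Definition 2.1.** Let $D_1,\dots,D_s$ be closed convex sets with $D=\bigcap_i D_i\neq\emptyset$. Their *proximity function* is

$$p(x)=\frac1s\sum_{i=1}^s d(x,D_i)^2. \tag{2.1}$$

The family is *$\kappa$-regular* if $d(x,D)^2\le\kappa\,p(x)$ for all $x$.

**Lemma 2.2** (see [22]). *Let $\Omega\subseteq R^n$ be nonempty, closed, and convex, and let $x\in R^n$.*

1. *For $z\in\Omega$, one has $\|P_\Omega(x)-z\|^2\le\|x-z\|^2-d(x,\Omega)^2$.*
2. *The function $\frac12d(\cdot,\Omega)^2$ is convex, and its gradient $I-P_\Omega$ is nonexpansive.*
3. *If $\Omega$ is a cone, then $\langle c,x-P_\Omega(x)\rangle\le0$ for all $c\in\Omega$, with equality for $c=P_\Omega(x)$.*

For a cone $\Omega$, part (3) gives

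$$\langle c,x\rangle\le\|P_\Omega(x)\|\le\|x\|\qquad\text{for every unit vector } c\in\Omega. \tag{2.2}$$

If $P_\Omega(x)\ne0$, the first inequality is an equality for $c=P_\Omega(x)/\|P_\Omega(x)\|$.

**Lemma 2.3** (see [12]). *There is an absolute constant $c_0$ with the following property. For each $N=2^j-1$, $j\ge1$, there are positive numbers $\tau_0,\dots,\tau_{N-1}$ such that, whenever $f$ is convex with a $1$-Lipschitz gradient and $z$ minimizes $f$ over a closed convex set $\Omega$, the iteration $x^{k+1}=P_\Omega(x^k-\tau_k\nabla f(x^k))$ satisfies*

$$f(x^N)-f(z)\le c_0N^{-\log_2(1+\sqrt2)}\|x^0-z\|^2. \tag{2.3}$$

This lemma is used only to show that our threshold is sharp. For symmetric matrices, $E\preceq G$ means that $G-E$ is positive semidefinite.

**Lemma 2.4.** *Let $G$ be positive definite and let $F$ be a square matrix. Then $FGF^T\preceq I$ if and only if $F^TF\preceq G^{-1}$. In particular, if $K\succeq 0$ and $0\preceq E\preceq(I+K)^{-1}$, then $EKE\preceq I/4$. If $E$ is also invertible, then $E^{-1}\succeq I+K$.*

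*Proof.* Both inequalities say that $\|FG^{1/2}\|\le1$. Taking $F=E^{1/2}$ and $G=I+K$ gives $E^{1/2}(I+K)E^{1/2}\preceq I$. This proves the last claim, and it also gives $EKE\preceq E-E^2\preceq I/4$. $\square$

## 3. Projection Schemes with Free Step Sizes and Convergence Results

We begin with a scheme in which the only restrictions are the size of the blocks and the sign of the steps.

**Algorithm 3.1.** Fix an integer $b\ge1$ and a point $x^0$. For $k=0,1,\dots$, choose in any way a set $B_k\subseteq\{1,\dots,s\}$ with $|B_k|\le b$ and numbers $\lambda_{i,k}\ge0$. Compute $x^{k+1}$ from (1.4).

Let $s\ge3$ and $1\le b\le s-2$, and put

$$\Gamma=\frac{s(b+1)}{s-b-1}. \tag{3.1}$$

Note that $\Gamma\le 6$ when $b=1$. Fix $\kappa$ with $\kappa\ge s$ and $\kappa>\Gamma$, and put

$$\eta=\frac{\kappa-\Gamma}{\kappa+\Gamma}\in(0,1). \tag{3.2}$$

We now construct the hard instance in $R^s$. Let $\mathbf 1=(1,\dots,1)$, $e=\mathbf 1/\sqrt s$, and $h=s-b-1\ge1$. For each $S\subseteq\{1,\dots,s\}$ with $|S|=h$, let $\mathbf 1_S$ be its indicator vector, and define

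$$w_S=e+\frac{s}{\sqrt\kappa}\Bigl(\frac{\mathbf 1_S}{h}-\frac{\mathbf 1}{s}\Bigr),\qquad D_i=\operatorname{cone}\{w_S:\ i\notin S\}. \tag{3.3}$$

Here "cone" denotes the set of nonnegative linear combinations, so each $D_i$ is a closed polyhedral cone. For $s=3$ and $b=1$, the sets are the three flat faces of a narrow triangular cone. We also use the circular cone

$$\mathcal K=\bigl\{\xi e+u:\ u\perp e,\ \|u\|\le\xi\sqrt{\Gamma/\kappa}\,\bigr\}. \tag{3.4}$$

**Lemma 3.2.** *The sets (3.3) have the following properties.*

1. *Any $b+1$ of them contain a common unit vector.*
2. *They all lie in $\mathcal K$, and $\langle y,y'\rangle\ge\eta\|y\|\|y'\|$ for all $y,y'\in\mathcal K$.*
3. *The function $p(x)-\|x\|^2/\kappa$ is convex and nonnegative. In particular, $D=\{0\}$ and the family is $\kappa$-regular.*

*Proof.* (1) Let $S$ be the complement of the $b+1$ given indices. Then $|S|=h$, and the nonzero vector $w_S$ belongs to each of the given sets.

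(2) The vector $w_S-e$ is orthogonal to $e$, and

$$\|w_S-e\|^2=\frac{s^2}{\kappa}\Bigl(\frac1h-\frac1s\Bigr)=\frac\Gamma\kappa .$$

Hence $w_S\in\mathcal K$. Since $\mathcal K$ is a convex cone, $D_i\subseteq\mathcal K$. For $y=\xi e+u$ and $y'=\xi'e+u'$ in $\mathcal K$, we have

$$\langle y,y'\rangle\ge\xi\xi'(1-\Gamma/\kappa),\qquad \|y\|\|y'\|\le\xi\xi'(1+\Gamma/\kappa).$$

These two inequalities give the claim.

(3) Let $e_i$ be the $i$th coordinate vector, and put $\nu_i=e_i-\mathbf 1/s+e/\sqrt\kappa$. Then $\|\nu_i\|^2=1-1/s+1/\kappa\le1$. For $x=\xi e+u$ with $u\perp e$,

$$\langle\nu_i,x\rangle=u_i+\xi/\sqrt\kappa .$$

In particular, $\langle\nu_i,w_S\rangle=0$ when $i\notin S$. Thus $D_i$ lies in the hyperplane $L_i=\nu_i^\perp$, and

$$d(x,D_i)^2=\frac{\langle\nu_i,x\rangle^2}{\|\nu_i\|^2}+d\bigl(P_{L_i}(x),D_i\bigr)^2 .$$

The last term is a convex nonnegative function of $x$. Since $\sum_iu_i=0$ and $\kappa\ge s$, the remaining quadratic terms satisfy

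$$\frac1s\sum_{i=1}^s\frac{\langle\nu_i,x\rangle^2}{\|\nu_i\|^2}\ge\frac1s\sum_{i=1}^s\Bigl(u_i+\frac{\xi}{\sqrt\kappa}\Bigr)^2=\frac{\|u\|^2}{s}+\frac{\xi^2}{\kappa}\ge\frac{\|x\|^2}{\kappa}.$$

A nonnegative quadratic form is convex, so (3) follows. $\square$

A long step can carry the iterate far outside $\mathcal K$, and its component along $e$ can then decrease by any amount. We therefore measure progress by

$$\Psi(x)=\min_{1\le j\le s}\|P_{D_j}(x)\|. \tag{3.5}$$

The next lemma shows that no step, however long, reduces this quantity by much.

**Lemma 3.3.** *Let $|B|\le b$, let $\lambda_i\ge0$, and put $x^+=x+\sum_{i\in B}\lambda_i(P_{D_i}(x)-x)$. Then $\Psi(x^+)\ge\eta\,\Psi(x)$.*

*Proof.* We may assume that $\Psi(x)>0$ and $\Lambda=\sum_{i\in B}\lambda_i>0$. Put

$$y=\sum_{i\in B}\frac{\lambda_i}{\Lambda}P_{D_i}(x),\qquad\text{so that}\qquad x^+=(1-\Lambda)x+\Lambda y .$$

Each $P_{D_i}(x)$ lies in $\mathcal K$ and has norm at least $\Psi(x)$. By Lemma 3.2(2),

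$$\langle c,y\rangle\ge\eta\,\Psi(x)\qquad\text{for every unit vector }c\in\mathcal K. \tag{3.6}$$

Fix an index $j$. We must show that $\|P_{D_j}(x^+)\|\ge\eta\Psi(x)$.

Suppose first that $\Lambda\le1$. Take $c=P_{D_j}(x)/\|P_{D_j}(x)\|$, so that $\langle c,x\rangle\ge\Psi(x)$. By (2.2) and (3.6),

$$\|P_{D_j}(x^+)\|\ge\langle c,x^+\rangle\ge(1-\Lambda)\Psi(x)+\Lambda\eta\Psi(x)\ge\eta\Psi(x). \tag{3.7}$$

Suppose next that $\Lambda>1$. By Lemma 3.2(1), there is a unit vector $c$ that lies in $D_j$ and in every $D_i$ with $i\in B$. Lemma 2.2(3) gives

$$\langle c,x-y\rangle=\sum_{i\in B}\frac{\lambda_i}{\Lambda}\langle c,x-P_{D_i}(x)\rangle\le0 .$$

Since $x^+=y-(\Lambda-1)(x-y)$, we obtain

$$\|P_{D_j}(x^+)\|\ge\langle c,x^+\rangle\ge\langle c,y\rangle\ge\eta\Psi(x). \tag{3.8}$$

Taking the minimum over $j$ finishes the proof. $\square$

**Theorem 3.4.** *Let $s\ge3$, $1\le b\le s-2$, $\kappa\ge s$, and $\kappa>\Gamma$. The cones (3.3) form a $\kappa$-regular family in $R^s$ with $D=\{0\}$. Every sequence generated by Algorithm 3.1 from the unit vector $x^0=e$ satisfies*

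$$d(x^k,D)\ge\Bigl(\frac{\kappa-\Gamma}{\kappa+\Gamma}\Bigr)^{k+1},\qquad k=0,1,\dots. \tag{3.9}$$

*In particular, the following conclusions hold.*

1. *If $d(x^k,D)\le\varepsilon<1$, then $k+1\ge\dfrac{\kappa-\Gamma}{2\Gamma}\ln\dfrac1\varepsilon$.*
2. *If $N\ge s$ and $\kappa=4\Gamma(N+1)$, then $p(x^k)\ge\dfrac1{16\Gamma(N+1)}$ for all $k\le N$.*

*Proof.* Since $e\in\mathcal K$, Lemma 3.2(2) and (2.2) give $\Psi(e)\ge\eta$. Lemma 3.3 then gives $\Psi(x^k)\ge\eta^{k+1}$. As $\|x^k\|\ge\Psi(x^k)$, this proves (3.9).

Conclusion (1) follows from $\ln(1/\eta)\le2\Gamma/(\kappa-\Gamma)$. For (2), Bernoulli's inequality gives $\eta^{N+1}\ge1-2\Gamma(N+1)/\kappa=1/2$. Hence $p(x^k)\ge\|x^k\|^2/\kappa\ge1/(4\kappa)$ for $k\le N$. $\square$

We next check that both the order and the threshold in Theorem 3.4 are sharp. The first two parts below are classical (see [21]).

**Proposition 3.5.** *Let $D_1,\dots,D_s$ be any $\kappa$-regular family, with $s\ge2$ and $\kappa\ge1$.*

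1. *Unrelaxed projection onto the farthest set satisfies*
$$d(x^{k+1},D)^2\le(1-1/\kappa)\,d(x^k,D)^2,\qquad \min_{k\le N}p(x^k)\le \frac{d(x^0,D)^2}{N+1}.$$
2. *One sweep of unrelaxed cyclic projections multiplies $d(\cdot,D)^2$ by at most $1-1/(s\kappa)$.*
3. *For $b=s-1$, there are choices in Algorithm 3.1, depending only on $s$ and $\kappa$, that halve $d(\cdot,D)$ in $O(\kappa^{0.787})$ steps.*

*Proof.* (1) By Lemma 2.2(1), $d(x^{k+1},D)^2\le d(x^k,D)^2-p(x^k)$. Both claims follow.

(2) Put $y_0=x$, $y_i=P_{D_i}(y_{i-1})$, and $\Sigma=\sum_i\|y_i-y_{i-1}\|^2$. Then $d(x,D_i)^2\le\|x-y_i\|^2\le s\Sigma$, so $p(x)\le s\Sigma$. Lemma 2.2(1) gives $d(y_s,D)^2\le d(x,D)^2-\Sigma$, and the claim follows.

(3) Apply Lemma 2.3 with $\Omega=D_1$, $z=P_D(x^0)$, and

$$f=\frac1{2(s-1)}\sum_{i=2}^s d(\cdot,D_i)^2 .$$

Each iteration consists of two steps of Algorithm 3.1, with blocks $\{2,\dots,s\}$ and $\{1\}$. Since $x^N\in D_1$, we have $p(x^N)\le2f(x^N)$. Therefore

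$$d(x^N,D)^2\le2c_0\kappa N^{-\log_2(1+\sqrt2)}\,d(x^0,D)^2 .$$

It remains to note that $1/\log_2(1+\sqrt2)<0.787$. $\square$

We now return to the MSSFP. For $t=1$, Lemma 2.3 shows that step sizes can accelerate (1.2). This possibility disappears when a second set $C_i$ is added. It also disappears when projections are replaced by projections onto half-spaces.

**Corollary 3.6.** *Let $\kappa>12$, $r\ge1$, and $\beta_j>0$. In each case below there are a unit vector $x^0$ and an MSSFP with $A=I$ and unique solution $0$, such that*

$$\|x\|^2\le\kappa\max_{i,j}\bigl\{d(x,C_i)^2,\ d(Ax,Q_j)^2\bigr\}\qquad\text{for all }x,$$

*and the stated bound holds for every $k$.*

1. *If $t\ge2$, there is an instance in $R^3$ on which (1.2), with any $\tau_k\ge0$, satisfies*
$$\|x^k\|\ge\Bigl(\frac{\kappa-6}{\kappa+6}\Bigr)^{2k+1}.$$
2. *If $t\ge1$, there is an instance in $R^4$, with Lipschitz convex functions $c_i,q_j$ and a fixed selection of their subgradients, on which (1.3), with any $\rho_k\ge0$, satisfies*
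$$\|x^k\|\ge\Bigl(\frac{\kappa-12}{\kappa+12}\Bigr)^{k+1}.$$
*The same bound holds for the relaxed CQ iteration $x^{k+1}=\bar x^k$.*

*Proof.* (1) Use (3.3) with $s=3$ and $b=1$, so that $\Gamma=6$. Put $C_1=D_1$, $C_i=D_2$ for $i\ge2$, and $Q_j=D_3$ for all $j$. Then $\nabla q(x)$ is a positive multiple of $x-P_{D_3}(x)$. Each iteration of (1.2) thus consists of two steps of Algorithm 3.1, and Theorem 3.4 applies.

(2) Use (3.3) with $s=4$ and $b=2$, so that $\Gamma=12$. Let every $c_i$ be $\max_{l\le3}d(\cdot,D_l)$, and let every $q_j$ be $d(\cdot,D_4)$. Write $v_l=x^k-P_{D_l}(x^k)$. As the subgradient of $c_i$ at $x^k$, take $v_l/\|v_l\|$ for the first maximizing index $l$. For $q_j$, take $v_4/\|v_4\|$. Where a function vanishes, take the subgradient $0$.

With these choices, $C_i^k$ is the whole space or a half-space with outer normal $v_l$. Likewise, $Q_j^k$ is the whole space or a half-space with outer normal $v_4$. Hence $\nabla\widetilde q_k$ is a nonnegative multiple of $v_4$ at every point, and projection onto $C_i^k$ subtracts a nonnegative multiple of $v_l$. Both $\bar x^k$ and $x^{k+1}$ therefore have the form $x^k-\lambda v_l-\lambda'v_4$ with $\lambda,\lambda'\ge0$. This is one step of Algorithm 3.1, and Theorem 3.4 applies.

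In both cases the error bound follows from Lemma 3.2(3). $\square$

Corollary 3.6 applies to both algorithms of [8] whenever their line searches terminate, and to any other rule that returns nonnegative steps. The same cones give a result on finite sums.

**Corollary 3.7.** *Let $J\ge2$, $1\le a\le J-1$, and $\Gamma'=6Ja/(J-a)$. Let $\kappa\ge2J$ and $\kappa>\Gamma'$. There are convex functions $f_1,\dots,f_J$ on $R^{2J}$ with $1$-Lipschitz gradients and common minimizer $0$, whose average is $(1/\kappa)$-strongly convex, and a unit vector $x^0$ with the following property. Every sequence*

$$x^{k+1}=x^k-\sum_{l\in B_k}\tau_{l,k}\nabla f_l(x^k),\qquad |B_k|\le a,\quad\tau_{l,k}\ge0, \tag{3.10}$$

*satisfies $\|x^k\|\ge\bigl((\kappa-\Gamma')/(\kappa+\Gamma')\bigr)^{k+1}$ for all $k$.*

*Proof.* Use (3.3) with $s=2J$ and $b=2a$. Then $b\le s-2$ and

$$\Gamma=\frac{2J(2a+1)}{2J-2a-1}\le\Gamma'.$$

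Put $f_l=\frac14\bigl(d(\cdot,D_{2l-1})^2+d(\cdot,D_{2l})^2\bigr)$. These functions are convex with $1$-Lipschitz gradients by Lemma 2.2(2). Their average is $p/2$, which is $(1/\kappa)$-strongly convex by Lemma 3.2(3). Finally, (3.10) is a case of Algorithm 3.1. $\square$

Thus the acceleration of [10] is lost in the worst case as soon as each batch omits one summand. This happens already for two summands in $R^4$.

**Remark 3.8.** Two common modifications do not remove the obstruction.

(1) *Interior points.* Take $s=3$, $b=1$, and $\kappa=1/(4\epsilon^2)>6$. Replace each $D_i$ by its closed $\epsilon$-neighborhood, so that the intersection contains a ball of radius $\epsilon$. The displacement toward the enlarged set is a nonnegative multiple of the displacement toward $D_i$, so $\|x^k\|\ge\eta^{k+1}$ still holds. Every feasible point satisfies $\|x\|^2\le\kappa\epsilon^2=1/4$. Hence $\Omega(\epsilon^{-2})$ steps are needed to reach one.

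(2) *Anchoring.* If $\Psi(x)>0$ and $\alpha\in[0,1]$, the argument for (3.7) gives $\Psi(\alpha e+(1-\alpha)x)\ge\min\{\eta,\Psi(x)\}$. Halpern steps toward $x^0$ can therefore be inserted anywhere without affecting (3.9).

The sets (3.3) are not affine, and we now show that this is necessary. Consider convex quadratic functions with a common zero $z$:

$$f_i(x)=\tfrac12\langle M_i(x-z),x-z\rangle,\qquad 0\preceq M_i\preceq I,\quad i=1,\dots,s. \tag{3.11}$$

Put $\bar M=\frac1s\sum_iM_i$, and let $Z=z+\ker\bar M$ be the set of common zeros. Formula (3.11) remains valid with any point of $Z$ in place of $z$. We write

$$p(x)=\langle\bar M(x-z),x-z\rangle .$$

If the $D_i$ are intersecting affine sets and $f_i=\frac12d(\cdot,D_i)^2$, then this $p$ is (2.1), and gradient steps on $f_i$ are relaxed projections. A consistent MSSFP with affine sets also has the form (3.11). One takes the functions $\frac12d(x,C_i)^2$ and $d(Ax,Q_j)^2/(2L)$, where $L>0$ and $L\ge\|A\|^2$.

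**Algorithm 3.9.** Let the pair $(i,\tau)$ stand for the step $x\mapsto x-\tau\nabla f_i(x)$. Define lists of pairs by

$$\mathcal L_0=\bigl((1,\tfrac1s),\dots,(s,\tfrac1s),(s,\tfrac1s),\dots,(1,\tfrac1s)\bigr),\qquad \mathcal L_{l+1}=(\mathcal L_l,\sigma_l,\mathcal L_l,\mathcal L_l,\sigma_l,\mathcal L_l), \tag{3.12}$$

where

$$\sigma_l=(i_l,\tau_l),\qquad i_l=1+(l\bmod s),\qquad \tau_l=\frac{4^l}{9s}\Bigl(\frac98\Bigr)^{\lfloor l/s\rfloor}. \tag{3.13}$$

Given $l\ge0$ and $x^0$, carry out the steps of $\mathcal L_l$ in order.

The list $\mathcal L_l$ depends only on $s$ and $l$. Its length is $N_l=(2s+\frac23)4^l-\frac23\le3s4^l$. The next lemma describes one level of the recursion. No commutativity is assumed.

**Lemma 3.10.** *Let $E,K,X$ be positive semidefinite matrices with $E\preceq(I+K)^{-1}$ and $3X\preceq K$. Put $F=E(I-X)E$. Then*

$$0\preceq F^2\preceq\bigl(I+4K+\tfrac32X\bigr)^{-1}. \tag{3.14}$$

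*Proof.* We may assume that $E$ is invertible. Otherwise, replace $E$ by $(1-\theta)E+\theta(I+K)^{-1}$ and let $\theta\downarrow0$ at the end. Put $H=E^{-1}-I$. By Lemma 2.4, $H\succeq K\succeq3X$.

For any $x$, let $u=Ex$, $y=Fx$, and $g=u-y$. Then $x=u+Hu$ and $y+Hy=u-Xu$. The second identity reads

$$g=Hy+Xu. \tag{3.15}$$

Expanding squares and using (3.15), we obtain

$$\|x\|^2\ge\|u\|^2+2\langle Hu,u\rangle, \tag{3.16}$$

$$\|u\|^2\ge\|y\|^2+2\langle g,y\rangle=\|y\|^2+2\langle Hy,y\rangle+2\langle Xu,y\rangle. \tag{3.17}$$

Moreover, (3.15) gives $\langle Hy,g\rangle=\|g\|^2-\langle Xu,g\rangle\ge-\langle Xu,g\rangle$. Since $u=y+g$ and $H\succeq3X$, it follows that

$$\langle Hu,u\rangle\ge\langle Hy,y\rangle-2\langle Xu,g\rangle+3\langle Xg,g\rangle. \tag{3.18}$$

Substituting (3.17) and (3.18) into (3.16), and then writing $u=y+g$, we find

$$\begin{aligned}\|x\|^2&\ge\|y\|^2+4\langle Hy,y\rangle+2\langle Xy,y\rangle-2\langle Xy,g\rangle+2\langle Xg,g\rangle\\&=\|y\|^2+4\langle Hy,y\rangle+\tfrac32\langle Xy,y\rangle+2\bigl\langle X(g-\tfrac12y),g-\tfrac12y\bigr\rangle\\&\ge\bigl\langle(I+4K+\tfrac32X)y,y\bigr\rangle.\end{aligned} \tag{3.19}$$

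As $F$ is symmetric, this says that $F(I+4K+\frac32X)F\preceq I$. Lemma 2.4 now gives (3.14). $\square$

**Theorem 3.11.** *Let $f_1,\dots,f_s$ be as in (3.11), and put $\delta=1/(12s)$. After $N_l\le3s4^l$ steps, Algorithm 3.9 returns a point $x$ with*

$$p(x)\le4^{-l(1+\delta)}\,d(x^0,Z)^2\le\Bigl(\frac{3s}{N_l}\Bigr)^{1+\delta}d(x^0,Z)^2. \tag{3.20}$$

*Suppose in addition that $d(\cdot,Z)^2\le\kappa\,p$ for some $\kappa\ge1$, and let $l$ be the least integer with $4^{l(1+\delta)}\ge4\kappa$. Then each run of $\mathcal L_l$ at least halves the distance to $Z$, and it uses at most $12s(4\kappa)^{1/(1+\delta)}$ steps.*

*Proof.* Take $z=P_Z(x^0)$ as the origin. The list $\mathcal L_l$ then acts as a matrix $E_l$, where

$$E_0=G^TG,\qquad G=(I-M_s/s)\cdots(I-M_1/s),\qquad E_{l+1}=\bigl(E_l(I-\tau_lM_{i_l})E_l\bigr)^2 .$$

Let $n_{l,i}$ be the number of integers $l'$ with $0\le l'<l$ and $i_{l'}=i$, and define

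$$K_l=\frac{4^l}{3s}\sum_{i=1}^s\Bigl(\frac98\Bigr)^{n_{l,i}}M_i .$$

We prove by induction that

$$0\preceq E_l\preceq(I+K_l)^{-1}. \tag{3.21}$$

For $l=0$, fix a vector $y_1$. Put $y_{i+1}=y_i-M_iy_i/s$ and $\Sigma=\sum_{i=1}^s\langle M_iy_i,y_i\rangle$. Since $M_i^2\preceq M_i$, we have

$$\|Gy_1\|^2\le\|y_1\|^2-\frac{\Sigma}{s},\qquad \|y_1-y_i\|^2\le\frac{i-1}{s^2}\,\Sigma .$$

Consequently,

$$\sum_{i=1}^s\langle M_iy_1,y_1\rangle\le2\Sigma+2\sum_{i=1}^s\|y_1-y_i\|^2\le3\Sigma .$$

This gives $0\preceq E_0\preceq I-K_0\preceq(I+K_0)^{-1}$.

Now assume (3.21) for some $l$, and put $X=\tau_lM_{i_l}$. Since $n_{l,i_l}=\lfloor l/s\rfloor$, the coefficient of $M_{i_l}$ in $K_l$ is $3\tau_l$. Hence $3X\preceq K_l$. In $4K_l+\frac32X$, this coefficient is multiplied by $\frac92=4\cdot\frac98$, and all the others are multiplied by $4$. Thus $4K_l+\frac32X=K_{l+1}$, and Lemma 3.10 gives (3.21) for $l+1$.

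For every $i$ we have $n_{l,i}\ge l/s-1$. Also $9/8>4^{1/12}$, because $(9/8)^6>2$. Therefore

$$K_l\succeq\tfrac8{27}\,4^{l(1+\delta)}\bar M\succeq\tfrac14\,4^{l(1+\delta)}\bar M .$$

By (3.21) and Lemma 2.4, $E_lK_lE_l\preceq I/4$. Hence $E_l\bar ME_l\preceq4^{-l(1+\delta)}I$, which proves (3.20).

Under the additional assumption, (3.20) gives $d(x,Z)^2\le d(x^0,Z)^2/4$. The minimality of $l$ gives $4^l\le4(4\kappa)^{1/(1+\delta)}$, and the bound on the number of steps follows. $\square$

**Remark 3.12.** The steps of Algorithm 3.9 can be put in strict cyclic order by inserting steps of size zero, at the cost of a factor at most $s$.

Theorem 3.11 also covers block successive over-relaxation for a positive definite system $Wx=v$ with $s$ blocks. In the inner product defined by $W$, each block update is a relaxed projection onto an affine set. Here $\bar M=W_0^{-1}W/s$, where $W_0$ is the block diagonal part of $W$. So for every fixed $s$, relaxation parameters alone give a polynomial gain, without the consistent ordering required in [15].

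## 4. Concluding Remarks

We have determined when nonnegative step sizes can improve the worst-case order of a block projection method for $s$ convex sets. They can if one step may use $s-1$ of the sets, and they cannot otherwise. In particular, self-adaptive rules for the cyclic method (1.2) with $t\ge2$, and for the relaxed method (1.3) with nonsmooth constraints, cannot guarantee a better order than $\kappa\log(1/\varepsilon)$. Such rules remain useful because they avoid $\|A\|$, and they may be much faster on particular instances. A better general guarantee needs a change in the method, such as larger blocks or momentum. For affine sets, a fixed list of long steps already suffices.

Three questions remain open. Our lower bound uses the sign of the steps, and we do not know whether negative steps can accelerate sequential projections on all convex sets. For large blocks, we have not determined the exact dependence of the complexity on $b$ and $s$. Finally, the gain $\delta=1/(12s)$ for affine sets is small, and we do not claim that it is optimal.
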